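# Persuading in the Dark at Every Recommendation: The Price of a Second Decision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender who does not know the prior repeatedly advises a farsighted receiver facing a sequential decision problem. Bernasconi et al. (2022) showed that both agents can have regret $\tilde O(\sqrt T)$ with full feedback and $\tilde O(T^{2/3})$ with bandit feedback. Their receiver's regret multiplies the harm of a recommendation by its probability, so it tolerates very bad advice that is rarely given. We determine how far this guarantee can be strengthened.

When harm is measured *conditionally on the recommendation*, a sender's regret of $T^\alpha$ forces a receiver's regret of $\Omega(T^{1-\alpha/3})$, even with full feedback and only two decisions. In particular, one of the two regrets is $\Omega(T^{3/4})$. A polynomial-time algorithm matches this bound with bandit feedback, on trees of any depth. With a single decision the optimal exponent is $1-\alpha/2$, so the second decision changes the rate and later ones do not. With two receivers alternating over $H$ decisions, the lower bound grows to $T^{1-\alpha/(H+1)}$. We also find the optimal exponents for a family of intermediate criteria. Its weakest member gives the trade-off conjectured by Bernasconi et al.

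## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a *sender* commits to a rule for turning private observations into recommendations, and a *receiver* decides whether to follow them. Bernasconi et al. (2022) introduced a learning version in which the receiver moves through a tree and the probabilities of random events are unknown. They proved that exact persuasiveness is impossible there. They therefore bounded what the receiver could gain by deviating, in expectation at the start of each play.

The receiver, however, decides whether to obey *after* hearing a recommendation. The two viewpoints agree on exact persuasiveness but not on its relaxations. Take one decision between an action worth $1$ to the receiver and an action worth $0$ that the sender prefers. The full-feedback algorithm of Bernasconi et al. recommends the second action with small positive probability in every round. Its receiver's regret is $\tilde O(\sqrt T)$, yet a receiver who hears that recommendation gains $1$ by disobeying. We ask what it costs to exclude such advice.

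**Original contributions.** We divide the gain from each deviation by the $\theta$-th power of the probability of the recommendations leading to it. The case $\theta=0$ is the original criterion, up to a factor of the tree size. The case $\theta=1$ is the conditional, or *interim*, criterion. For a sender's regret of $\tilde O(T^\alpha)$ with $\alpha\in[1/2,1)$, we prove that the optimal exponent of the receiver's regret is as follows, where $\kappa_\theta:=\theta(2\theta-1)/(2\theta+1)$.

| Criterion | Trees | Full feedback | Bandit feedback |
|---|---|---|---|
| $0\le\theta\le 1/2$ | all | $1/2$ | $1-\alpha/2$ |
| $1/2\le\theta\le1$ | all | $\theta-\kappa_\theta\alpha$ | $\max\{\theta-\kappa_\theta\alpha,\ 1-\alpha/2\}$ |
| interim | one decision | $1-\alpha/2$ | $1-\alpha/2$ |
| interim | two or more decisions | $1-\alpha/3$ | $1-\alpha/3$ |

Our main lower bound uses sequentiality: an early recommendation is acceptable only because of much rarer advice promised for later. One might expect to repeat this construction at every level of the tree. That works with two receivers, but our matching algorithm shows that it fails with one.

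The lower bounds in the first row are due to Bernasconi et al. For $\theta=0$, they also matched them with full feedback, and with bandit feedback when $\alpha\le2/3$. They left the range $\alpha>2/3$ as a conjecture. Our bounds are tight in the exponent of $T$. Their dependence on the tree size is polynomial, and we do not claim that it is optimal.

**Related works.** Bacchiocchi et al. (2024) obtain the trade-off $(\alpha,1-\alpha/2)$ over the whole range for *myopic* receivers, with probability-weighted violations. Cacciamani et al. (2023) prove a related trade-off in mechanism design, and Gan et al. (2023) obtain $\tilde O(T^{2/3})$ regrets in sequential principal-agent problems. Zu et al. (2021) achieve exact persuasiveness in one-shot problems, under regularity conditions that exclude rare states.

Conditional relaxations appear in two computational works. Dughmi and Xu (2016) use the interim criterion in one-shot persuasion. Their sample is hidden randomness of the scheme, whereas our sender announces the scheme after seeing the data. Bernasconi et al. (2023) impose approximate obedience after every history, in a known model.

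In game theory, the same distinction separates ex ante from contemporaneous $\epsilon$-equilibria (Mailath et al., 2005), and approximate from well-supported equilibria. Goldberg and Roth (2016) separate the latter two in query complexity.

We borrow three ideas. Moving probability away from bad actions is the standard way to make an equilibrium well supported (Chen et al., 2009; Daskalakis et al., 2009). Optimism in both objective and constraints is used by Efroni et al. (2020) and Bacchiocchi et al. (2024). Our normalization is modeled on counterfactual regret (Zinkevich et al., 2007).

## 2 Preliminaries

We work in the model of Bernasconi et al. (2022).

### 2.1 Trees, priors, and signaling schemes

A finite tree with $n\ge2$ nodes consists of chance nodes, decision nodes, and a set $\mathcal Z$ of leaves. The receiver's and sender's utilities are $u,f:\mathcal Z\to[0,1]$. Decision nodes are partitioned into *infosets*, whose nodes have the same actions and look alike to the receiver. A *sequence* is a pair $\sigma=(I,a)$ of an infoset and one of its actions. There are at most $n$ sequences.

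The receiver has perfect recall: all paths to an infoset contain the same sequences in the same order. We write $\tau\preceq(I,a)$ if $\tau=(I,a)$ or $\tau$ occurs on the paths to $I$. We denote the leaves below $I$ and $\sigma$ by $\mathcal Z(I)$ and $\mathcal Z(\sigma)$, and the child of node $h$ along $a$ by $ha$.

The *prior* assigns a distribution to each chance node, and $\mu[h]$ is the product of the chance probabilities on the path to $h$. A *signaling scheme* assigns a distribution over recommendations to each decision node, and $\phi[h]$ is the analogous product.

The labelings $\phi$ form a polytope $\Phi$. Labels are nonnegative, the root has label $1$, the children of a chance node inherit its label, and the labels of the children of a decision node sum to its label. A sender using private memory during a play also induces such a labeling. The labels of the leaves determine all others, so we view $\phi$ as a vector in $[0,1]^{\mathcal Z}$.

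For $x\in\mathbb R_{\ge0}^{\mathcal Z}$, let
$$Q(x):=\sum_z\mu[z]x[z],\qquad U(x):=\sum_z\mu[z]x[z]u(z),\qquad F(x):=\sum_z\mu[z]x[z]f(z).$$
Under obedience, the agents' expected utilities are $U(\phi)$ and $F(\phi)$.

### 2.2 Deviations

The sender falls silent after a deviation. A *plan* $\rho$ at $I$ selects one action at $I$ and at each later infoset. For $\sigma=(I,a)$, we define two vectors.

- $\phi^\sigma$ equals $\phi$ on $\mathcal Z(\sigma)$ and is zero elsewhere.
- $\phi^{\sigma\to\rho}[z]$ equals $\phi[ha]$ if the path to $z$ visits $h\in I$ and follows $\rho$ from $h$ on. Otherwise it is zero.

They describe the plays on which $\sigma$ is recommended, continued obediently and according to $\rho$, respectively. The probability of $\sigma$ and the *gain* at $\sigma$ are
$$q_\phi(\sigma):=Q(\phi^\sigma)=Q(\phi^{\sigma\to\rho}),\qquad G_\phi(\sigma):=\max_\rho U(\phi^{\sigma\to\rho})-U(\phi^\sigma).$$

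Bernasconi et al. (2022, Section 4) show that the receiver's best deviation policy gains between $\max_\sigma[G_\phi(\sigma)]^+$ and $\sum_\sigma[G_\phi(\sigma)]^+$. In particular, $\phi$ is *persuasive* exactly when no gain is positive. We let $\mathrm{OPT}$ be the largest value of $F$ over persuasive schemes, and call $\mathrm{OPT}-F(\phi)$ the *loss* of $\phi$.

## 3 Learning to persuade at every recommendation

The sender knows the tree and the utilities, but not the prior. In each round $t\le T$, the sender announces $\phi_t\in\Phi$, chance outcomes are drawn afresh, and the receiver obeys.

- With *bandit feedback*, the sender sees the leaf $z_t$ that is reached.
- With *full feedback*, the sender sees, for each leaf $z$, the indicator $y_t[z]$ that all chance outcomes on the path to $z$ were drawn. This reveals the chance nodes reachable in that round and allows bandit feedback to be simulated.

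The *sender's regret* is $R_T:=\sum_t(\mathrm{OPT}-F(\phi_t))$.

Let $q_\phi(J):=\sum_bq_\phi(J,b)$ be the probability of reaching infoset $J$. When $q_\phi(\sigma)>0$, define
$$\pi_\phi(\sigma):=\prod_{(J,b)\preceq\sigma}\frac{q_\phi(J,b)}{q_\phi(J)}.$$
Each factor is the probability of a recommendation given what the receiver knew just before it. Since $q_\phi(J)$ is at most the probability of the preceding sequence, telescoping gives
$$G_\phi(\sigma)\le q_\phi(\sigma)\le\pi_\phi(\sigma)\le1.\tag{1}$$

**Definition 1.** For $\theta\in[0,1]$, the *violation* of $\phi$ and the *receiver's regret* are
$$g_\theta(\phi):=\max_{\sigma:\,q_\phi(\sigma)>0}\frac{[G_\phi(\sigma)]^+}{\pi_\phi(\sigma)^\theta},\qquad W_T^\theta:=\sum_{t=1}^Tg_\theta(\phi_t).$$

Both are nondecreasing in $\theta$. The receiver's regret $V_T$ of Bernasconi et al. sums the gains of the best deviation policies, so $W_T^0\le V_T\le nW_T^0$.

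Call the receiver *blind* if their past actions determine the next infoset or the end of the play. As in classical persuasion, the sender is then the only source of information. In this case $\pi_\phi=q_\phi$, and $g_1$ is the largest conditional gain from disobeying. All our lower bounds use blind receivers.

In general, $g_1$ discounts a conditional gain by the probabilities of the receiver's *own* observations. Some discount is needed, because the receiver might observe an event too rare for the sender ever to learn about.

## 4 The known rates cannot hold at every recommendation: a lower bound

Our lower bounds use the following form of Le Cam's two-point method. All proofs are in the appendices.

**Lemma 1.** *Let $r,\epsilon>0$. Suppose that two priors on a tree satisfy the following conditions.*

1. *Under each prior, every scheme has nonnegative loss.*
2. *No scheme has loss at most $4r$ and violation at most $4\epsilon$ under both priors.*
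3. *The Kullback–Leibler divergence between the two laws of $(y_1,\dots,y_T)$ is at most $2/9$.*

*Then, for every algorithm, one of the priors gives $R_T>rT$ or $W_T^\theta>\epsilon T$ with probability at least $1/3$.*

In the hard instance, chance first selects a hidden state $A$, $B$, or $C$. The receiver chooses *out* or *in*. After *in*, they choose *safe*, *left*, or *right*. The sender gets $1$ if the state is $B$ and the receiver goes in, and $0$ otherwise. The receiver's expected utilities are:

| State | Probability | out | in, safe | in, left | in, right |
|---|---|---|---|---|---|
| $A$ | $1-p-s$ | $1/2$ | $0$ | $0$ | $0$ |
| $B$ | $p$ | $1/2$ | $1/2-s/(8p)$ | $0$ | $0$ |
| $C$ | $s$ | $1/2$ | $0$ | $3/4$ | $3/4\pm\Delta$ |

The two nonconstant utilities are chance nodes with leaves worth $0$ and $1$. Thus the tree and its utilities are fixed, and only the prior varies.

For intuition, let $\theta=1$, $p\approx r$, $s\approx\epsilon r$, and $\Delta\approx\epsilon$. To lose at most $r$, the sender must bring the receiver in at $B$. This costs the receiver somewhat more than $\epsilon$, and the only compensation available is advice at $C$. That advice must itself be accurate to within $\epsilon$, which requires about $\epsilon^{-2}$ occurrences of $C$. Hence $T$ must be at least of order $1/(r\epsilon^3)$. Formally:

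**Theorem 1.** *Let $\theta\in[1/2,1]$ and $1\le R\le T/16$. For every full-feedback algorithm on this tree, there is a prior under which, with probability at least $1/3$,*
$$R_T>R\qquad\text{or}\qquad W_T^\theta>10^{-7}\,T^\theta R^{-\kappa_\theta}.$$
*For $\theta=1$, the second bound is $10^{-7}\,T/R^{1/3}$.*

## 5 On the removal of rare recommendations

To match Theorem 1, we show that the sender never needs to reveal an event much rarer than $\epsilon r^\theta$, whatever the depth. The difficulty is that removing rare advice can make earlier advice unpersuasive, and correcting the earlier advice can create new rare advice.

### 5.1 Redirecting a recommendation

To *redirect* $\sigma$ to a plan $\rho$ is to replace $\phi$ by
$$\phi-\phi^\sigma+\phi^{\sigma\to\rho}.$$
The result belongs to $\Phi$, as in the revelation principle: the sender runs $\phi$ until it is about to recommend $\sigma$, and recommends $\rho$ from then on. Any number of redirections amounts to a single deviation from the initial scheme.

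**Lemma 2.** *Suppose that $\phi$ is obtained from $\psi$ by finitely many redirections. Then there are pairwise incomparable sequences $\tau\in D$ and plans $\rho_\tau$ such that*
$$\phi=\psi-\sum_{\tau\in D}\psi^\tau+x,\qquad x:=\sum_{\tau\in D}\psi^{\tau\to\rho_\tau}\le\phi.$$
*Moreover, $Q(x)$ is at most the sum of the probabilities of the redirected sequences, each measured just before its redirection.*

### 5.2 A repair procedure

A sequence $(I,a)$ is *used* if $\phi[ha]>0$ for some $h\in I$. It is *informative* if it is used and another action at $I$ is also used. Given weights $\overline\mu\in[0,1]^{\mathcal Z}$, define $\overline Q,\overline U,\overline F$ by substituting $\overline\mu$ for $\mu$. The weights need not form a prior.

> **Algorithm 1: Repair$(\psi,\overline\mu,\epsilon,\lambda)$.** Set $\phi\gets\psi$. While either step below is possible, perform one. Then return $\phi$.
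>
> - **Prune.** If $\sigma=(I,a)$ is informative and $\overline Q(\phi^\sigma)<\lambda$, redirect it to any plan starting with another used action at $I$.
> - **Improve.** If $\overline U(\phi^{\sigma\to\rho})-\overline U(\phi^\sigma)>\epsilon\big(\overline Q(\phi^\sigma)+\lambda\big)^\theta$, redirect $\sigma$ to $\rho$.

Both steps can create informative sequences. Nevertheless, a suitably weighted count of them never increases, and every pruning decreases it.

**Lemma 3.** *For $\epsilon>0$ and $0<\lambda\le1/n$, Algorithm 1 performs at most $n^2$ prunings and at most $2n/(\epsilon\lambda)$ improvements.*

## 6 Learning with full and bandit feedback

Fix $\theta\in[1/2,1]$ and $\delta\in(0,1)$, and let $\ell:=\log(2nT/\delta)$. For each leaf, we keep two counters.

- With full feedback, $S_t[z]:=\sum_{j<t}y_j[z]$ and $N_t[z]:=t$.
- With bandit feedback, $S_t[z]:=|\{j<t:z_j=z\}|$ and $N_t[z]:=1+\sum_{j<t}\phi_j[z]$.

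The confidence bounds are, coordinatewise,
$$\overline\mu_t:=\min\Big\{1,\frac{(\sqrt{S_t}+4\sqrt\ell)^2}{N_t}\Big\},\qquad\underline\mu_t:=\frac{([\sqrt{S_t}-4\sqrt\ell]^+)^2}{N_t}.$$
Overlined and underlined functionals use the bounds of the current round.

> **Algorithm 2.** Given $r,\epsilon\in(0,1]$, set $\lambda:=\min\{r,\epsilon r^\theta\}/(4n^2)$. In round $t$:
>
> 1. Choose $\psi_t$ maximizing $\overline F(\psi)$ over $\psi\in\Phi$, subject to $\underline U(\psi^{\sigma\to\rho})\le\overline U(\psi^\sigma)$ for all $\sigma,\rho$. If this is infeasible, choose any scheme.
> 2. Set $\epsilon_t:=\epsilon$ with bandit feedback, and $\epsilon_t:=\epsilon+6\lambda^{1/2-\theta}\sqrt{64n\ell/t}$ with full feedback.
> 3. Announce $\phi_t:=\text{Repair}(\psi_t,\overline\mu_t,\epsilon_t,\lambda)$.

There is no separate exploration phase. A deviation that looks profitable because it is poorly known gets recommended by an improvement step, and is then observed. We measure the uncertainty about the announced scheme by
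$$w_t:=64\ell\sum_z\frac{\phi_t[z]}{N_t[z]},\qquad v_t:=\lambda^{1/2-\theta}\sqrt{w_t}.$$

**Lemma 4.** *We always have $\sum_tw_t\le K:=128n\ell\log(T+1)$. Moreover, on an event $\mathcal E$ of probability at least $1-\delta$, every round satisfies $\underline\mu_t\le\mu\le\overline\mu_t$ and*
$$\overline Q(x)-\underline Q(x)\le2\sqrt{w_tQ(x)}+w_t\qquad\text{for all }0\le x\le\phi_t.\tag{2}$$

Since utilities lie in $[0,1]$, the right-hand side of (2) also bounds $\overline U(x)-\underline U(x)$ and $\overline F(x)-\underline F(x)$.

### 6.1 Bounding the receiver's regret

After the repair, each informative recommendation has estimated probability at least $\lambda$. This controls the error of conditioning on it.

**Lemma 5.** *On $\mathcal E$, we have $g_\theta(\phi_t)\le8\epsilon_t+6v_t$. At informative sequences, the bound holds even with $q_{\phi_t}$ in place of $\pi_{\phi_t}$.*

Thus, wherever the sender conveys information, the guarantee needs no discount for the receiver's own observations.

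### 6.2 Bounding the sender's regret

Every improvement raises the receiver's estimated utility, and all prunings together lower it by at most $n^2\lambda$. By Lemma 2, the net increase is the gain of one deviation from $\psi_t$, which the linear program keeps small. Hence the improvements move little probability.

**Lemma 6.** *On $\mathcal E$,*
$$\mathrm{OPT}-F(\phi_t)\le r+2\sqrt{w_t}+2w_t+\frac{36w_t}{\epsilon_t^2}\,\mathbf 1\{\epsilon_t\le6v_t\}.$$

Summing over rounds gives the upper bound.

**Theorem 2.** *Let $\theta,\alpha\in[1/2,1]$. Set $\beta:=\theta-\kappa_\theta\alpha$ with full feedback, and $\beta:=\max\{\theta-\kappa_\theta\alpha,1-\alpha/2\}$ with bandit feedback. For every tree and prior, Algorithm 2 with $r=T^{\alpha-1}$ and $\epsilon=T^{\beta-1}$ satisfies*
$$R_T=\tilde O(nT^\alpha),\qquad W_T^\theta=\tilde O(n^{3/2}T^\beta)$$
*with probability at least $1-\delta$. Each round requires one polynomial-size linear program and $\mathrm{poly}(n,T)$ further operations.*

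Taking $\theta=1/2$ gives $V_T\le nW_T^{1/2}=\tilde O(T^{1-\alpha/2})$ with bandit feedback, for every $\alpha\in[1/2,1]$. This is the trade-off conjectured by Bernasconi et al. (2022, Section 7.3).

## 7 The exact frontier

### 7.1 Arbitrary trees

The remaining lower bounds are essentially those of Bernasconi et al. (2022, Sections 5 and 7.3). We include a proof of the constant-confidence form that we need.

**Proposition 1.** *There is a tree on which the following hold for $1\le R\le T/16$, each under some prior and with probability at least $1/3$.*

1. *Any full-feedback algorithm has $W_T^0\ge\sqrt T/20$.*
2. *Any bandit-feedback algorithm has $R_T>R$ or $W_T^0\ge T/(20\sqrt R)$.*

Call $(\alpha,\beta)$ *attainable* on a class of trees if each tree admits an algorithm with $R_T=\tilde O(T^\alpha)$ and $W_T^\theta=\tilde O(T^\beta)$, with probability at least $3/4$, uniformly over priors. Theorems 1 and 2, Proposition 1, and monotonicity in $\theta$ give:

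**Corollary 1.** *For $\alpha\in[1/2,1)$, the least $\beta$ attainable on all trees is the one in the table of Section 1. It is the same on trees with at most two decisions per path.*

In particular, $\tilde O(\sqrt T)$ regret for both agents under full feedback is possible exactly when $\theta\le1/2$. The bandit rate $\tilde O(T^{2/3})$ is possible exactly when $\theta\le(\sqrt{17}-1)/4$.

### 7.2 One decision

With one decision, the sender can pool rare recommendations with a small share of the common ones, and recommend a best response to the pool. No earlier promise is broken, so a better rate is possible.

**Theorem 3.** *Let $\theta=1$ and $\alpha\in[1/2,1)$. On trees with at most one decision per path, the least attainable $\beta$ is $1-\alpha/2$, with either kind of feedback.*

### 7.3 Two receivers

Lemma 6 relies on all improvements raising the *same* utility. To see that this matters, let two receivers move alternately. Both observe all past recommendations and actions, and nothing else. Let $W_T^1$ sum, over rounds, the largest conditional gain of a receiver at one of their own recommendations.

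**Theorem 4.** *For every $H\ge2$, there are such a tree with $H$ decisions and a constant $c_H>0$ with the following property. For $1\le R\le T/16$ and every full-feedback algorithm, some prior gives*
$$R_T>R\qquad\text{or}\qquad W_T^1>c_H\,T/R^{1/(H+1)}$$
*with probability at least $1/3$.*

The proof only uses deviations that end the play, and its benchmark is persuasive whatever follows a deviation. The result therefore does not depend on how off-path behavior is modeled. It forces one regret to be $\Omega(T^{(H+1)/(H+2)})$, so no exponent below $1$ works for all depths. We do not prove a matching upper bound for two receivers.

## References

- F. Bacchiocchi, F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Markov persuasion processes: Learning to persuade from scratch. arXiv:2402.03077, 2024.
- M. Bernasconi, M. Castiglioni, A. Marchesi, N. Gatti, F. Trovò. Sequential information design: Learning to persuade in the dark. arXiv:2209.03927, 2022.
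- M. Bernasconi, M. Castiglioni, A. Marchesi, M. Mutti. Persuading farsighted receivers in MDPs: The power of honesty. arXiv:2306.12221, 2023.
- F. Cacciamani, M. Castiglioni, N. Gatti. Online mechanism design for information acquisition. arXiv:2302.02873, 2023.
- X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 2009.
- C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 2009.
- S. Dughmi, H. Xu. Algorithmic Bayesian persuasion. *STOC*, 2016.
- Y. Efroni, S. Mannor, M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
- J. Gan, R. Majumdar, D. Mandal, G. Radanovic. Stochastic principal-agent problems: Efficient computation and learning. arXiv:2306.03832, 2023.
- P. Goldberg, A. Roth. Bounds for the query complexity of approximate equilibria. *ACM Transactions on Economics and Computation*, 2016.
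- E. Kamenica, M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.
- G. Mailath, A. Postlewaite, L. Samuelson. Contemporaneous perfect epsilon-equilibria. *Games and Economic Behavior*, 2005.
- M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. *NIPS*, 2007.
- Y. Zu, K. Iyer, H. Xu. Learning to persuade on the fly: Robustness against ignorance. arXiv:2102.10156, 2021.

## A Proofs omitted from Section 4

For Bernoulli means with $|a-b|=2\Delta$ and $b\in[1/4,3/4]$, we use
$$\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}\le22\Delta^2.\tag{3}$$

**Proof of Lemma 1.** Let $E_+$ and $E_-$ be the sets of lists $(\phi_1,\dots,\phi_T)$ with $R_T\le rT$ and $W_T^\theta\le\epsilon T$ under the respective priors. Losses and violations are nonnegative. So, in such a list, fewer than $T/4$ rounds have loss above $4r$, and fewer than $T/4$ have violation above $4\epsilon$. More than half of the rounds therefore satisfy both bounds, and condition 2 gives $E_+\cap E_-=\emptyset$.

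By Pinsker's inequality, the two laws of the list have total variation distance at most $1/3$. Hence $\mathbb P_+(E_+)+\mathbb P_-(E_-)\le4/3$, and one term is at most $2/3$. ∎

**Proof of Theorem 1.** Set $r:=R/T$ and
$$\xi:=10^{-7}R^{-1/(2\theta+1)},\quad\epsilon:=\xi r^{1-\theta},\quad p:=8r,\quad s:=2048\,\xi r,\quad\Delta:=400\,\xi^\theta.$$
Since $\kappa_\theta+1-\theta=1/(2\theta+1)$, we have $\epsilon T=10^{-7}T^\theta R^{-\kappa_\theta}$. Also,
$$s\le p\le\tfrac12,\qquad\Delta\le\tfrac14,\qquad4\epsilon p^\theta\le s/64,\qquad\Delta s^{1-\theta}\ge400\epsilon.\tag{4}$$
We check the conditions of Lemma 1 for the two signs of $\pm\Delta$. Call *left* and *right* the arms.

*Condition 1.* Recommend *out* at $A$, *in* and *safe* at $B$, and *in* and the better arm at $C$. Every recommendation other than *in* reveals the state and is optimal there. At *in*, obedience beats leaving by at least $s/4-s/8>0$. It is also at least as good as any fixed second action, because it selects the best one in each state. This scheme is persuasive and gives the sender $p$, the maximum over all schemes.

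*Condition 2.* Suppose that a scheme has loss at most $4r$ and violation at most $4\epsilon$ under both priors. Partition the plays that go in into three events:

- state $B$ followed by *safe*, with probability $b$;
- state $C$ followed by an arm, with probability $c$;
- all others, which give the receiver $0$, with probability $d$.

These probabilities do not depend on the sign. The loss bound gives $b+d\ge p/2$. Leaving when told to go in therefore gains at least
$$\frac d2+\frac{s}{8p}b-\frac c2\ \ge\ \frac{3d}8+\frac s{16}-\frac c2.$$
This recommendation has probability at most $2p+d$. By the violation bound and (4), the gain is at most
$$4\epsilon(2p+d)^\theta\le4\epsilon p^\theta\Big(2+\frac dp\Big)\le\frac s{32}+\frac d{64}.$$
Thus $c\ge s/16+d/2$. Since $c\le s$, also $d\le2s$.

Some arm is therefore recommended together with state $C$ with probability at least $s/32$, and has total probability at most $c+d\le3s$. Under one of the priors it is the worse arm at $C$, by $\Delta$. The arms tie at $A$ and $B$. The violation under that prior is at least
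$$\frac{\Delta s/32}{(3s)^\theta}\ge\frac{\Delta s^{1-\theta}}{96}>4\epsilon,$$
a contradiction.

*Condition 3.* The priors differ at one chance node, which is observed only in state $C$. By (3), the divergence is at most
$$22Ts\Delta^2=22\cdot2048\cdot400^2\cdot10^{-7(2\theta+1)}<2/9.\qquad∎$$

## B Proofs omitted from Section 5

**Proof of Lemma 2.** We show by induction that the current scheme has the following implementation: run $\psi$ until it draws some $\tau\in D$, and recommend according to $\rho_\tau$ from that infoset on. Initially $D=\emptyset$.

Suppose that we redirect $\sigma=(I,a)$ to $\rho$. The implementation can be about to recommend $\sigma$ in two ways.

1. It has already drawn some $\tau\in D$, whose plan leads to $I$ and selects $a$. For each such $\tau$, overwrite $\rho_\tau$ by $\rho$ from $I$ on.
2. It has drawn no element of $D$, and $\psi$ draws $\sigma$. This requires that no $\tau\in D$ satisfy $\tau\preceq\sigma$. If none does, add $\sigma$ to $D$ with plan $\rho$, and delete the elements of $D$ that follow $\sigma$.

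These changes implement the redirection and keep the elements of $D$ incomparable. The sum $Q(x)=\sum_{\tau\in D}q_\psi(\tau)$ grows only in the second case, by at most $q_\psi(\sigma)$. In that case the scheme before the redirection recommends $\sigma$ whenever $\psi$ does, so its probability of $\sigma$ is at least $q_\psi(\sigma)$.

Finally, the sets $\mathcal Z(\tau)$ for $\tau\in D$ are disjoint. Hence $\psi-\sum_\tau\psi^\tau\ge0$, which gives $x\le\phi$. ∎

**Proof of Lemma 3.** Let $k(I)$ be the number of used actions at $I$, and define
$$\Psi:=\sum_I|\mathcal Z(I)|\,[k(I)-1]^+.$$
Then $0\le\Psi\le n^2$. Both steps redirect a used sequence $(I,a)$ to a plan $\rho$. Let $a'$ be the first action of $\rho$. Only $I$ and the infosets following $(I,a)$ or $(I,a')$ are affected.

*Case 1: $a'=a$, or $a'$ was unused.* Then $k(I)$ does not change, and each other affected infoset ends with at most one used action. So $\Psi$ does not increase.

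*Case 2: $a'\ne a$ was used.* The term of $I$ decreases by $|\mathcal Z(I)|$, and the terms following $(I,a)$ become zero. The term of an infoset $J$ following $(I,a')$ increases only if $\rho$ leads to $J$, some action at $J$ was already used, and $\rho(J)$ was not. The increase is then at most $|\mathcal Z(J)|$.

No two such infosets $J,J'$ lie on a common path. Indeed, suppose that $J'$ comes later. Since $\rho$ leads to $J'$, perfect recall implies that every path to $J'$ contains $(J,\rho(J))$. That sequence was unused, so no action at $J'$ was used, a contradiction.

The sets $\mathcal Z(J)$ are thus disjoint subsets of $\mathcal Z(I,a')$, and their total size is at most $|\mathcal Z(I)|-1$. Hence $\Psi$ decreases by at least $1$.

Every pruning falls under Case 2, so there are at most $n^2$ prunings. Each lowers $\overline U(\phi)\in[0,n]$ by at most $\lambda$, while each improvement raises it by more than $\epsilon\lambda$. The number of improvements is therefore at most $(n+n^2\lambda)/(\epsilon\lambda)\le2n/(\epsilon\lambda)$. ∎

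## C Proofs omitted from Section 6

**Proof of Lemma 4.** With either feedback, $\phi_t[z]\le N_{t+1}[z]-N_t[z]\le N_t[z]$. Using $x\le2\log(1+x)$ on $[0,1]$ and telescoping gives $\sum_t\phi_t[z]/N_t[z]\le2\log(T+1)$. Hence $\sum_tw_t\le K$.

Fix a leaf and omit it from the notation. The counter $S_t$ is a sum of Bernoulli variables whose conditional means sum to $A_t:=\mu(N_t-1)$. For $|\gamma|\le1$ we have $e^\gamma\le1+\gamma+\gamma^2$, so $\exp(\gamma(S_t-A_t)-\gamma^2A_t)$ is a supermartingale.

Apply Ville's inequality and a union bound over leaves and over $\gamma=\pm1/k$ for $k=1,\dots,T$. With probability at least $1-\delta$,
$$|S_t-A_t|\le A_t/k+k\ell\qquad\text{for all leaves, rounds, and }k.$$
Call this event $\mathcal E$. Choosing $k=\max\{1,\lceil\sqrt{A_t/\ell}\rceil\}$ gives $|S_t-A_t|\le2\sqrt{A_t\ell}+\ell$. It follows that $|\sqrt{S_t}-\sqrt{A_t}|\le3\sqrt\ell$. Since $\ell\ge1$, we get $|\sqrt{S_t}-\sqrt{\mu N_t}|\le4\sqrt\ell$, and so $\underline\mu_t\le\mu\le\overline\mu_t$.

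Put $e_t:=64\ell/N_t$. By construction $\sqrt{\overline\mu_t}\le\sqrt{\underline\mu_t}+\sqrt{e_t}$, so $\overline\mu_t-\underline\mu_t\le2\sqrt{\mu e_t}+e_t$. Multiply by $x[z]$, sum over leaves, and apply Cauchy–Schwarz to obtain (2). ∎

In the next two proofs we drop the index $t$, writing $\epsilon$ for $\epsilon_t$. Inequality (2) implies
$$\sqrt{\overline Q(x)}\le\sqrt{Q(x)}+\sqrt w\qquad\text{for }0\le x\le\phi.\tag{5}$$

**Proof of Lemma 5.** Fix $\sigma$ with $q:=q_\phi(\sigma)>0$, and let $\pi:=\pi_\phi(\sigma)$ and $G:=G_\phi(\sigma)$. We first claim that
$$\max\{\pi,w\}\ge\lambda/4.\tag{6}$$
If no $\tau\preceq\sigma$ is informative, then $\pi=1$. Otherwise, let $\tau$ be the last informative one. The later factors of $\pi$ equal $1$, so $\pi=\pi_\phi(\tau)\ge q_\phi(\tau)$. Since $\tau$ cannot be pruned, (5) gives $\sqrt\lambda\le\sqrt\pi+\sqrt w$. This proves (6).

If $\pi\le w$, then (1) and (6) give
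$$G/\pi^\theta\le w^{1-\theta}\le\sqrt w\,(\lambda/4)^{1/2-\theta}\le2v.$$

If $\pi>w$, then $\lambda\le4\pi$ by (6), and $\overline Q(\phi^\sigma)\le4\pi$ by (5). No improvement is possible and $U\le\overline U$, so
$$G\le\epsilon\big(\overline Q(\phi^\sigma)+\lambda\big)^\theta+\overline U(\phi^\sigma)-U(\phi^\sigma)\le8\epsilon\pi^\theta+3\sqrt{\pi w}.$$
Dividing by $\pi^\theta$ and using $\pi\ge\lambda/4$ gives $G/\pi^\theta\le8\epsilon+6v$.

When $\sigma$ is informative, (6) holds with $q$ in place of $\pi$, and so does the rest of the argument. ∎

**Proof of Lemma 6.** Let $M$ and $P$ be the sums of $\overline Q(\phi^\sigma)$ over improvements and prunings, respectively. Each term is evaluated just before its step. Lemma 3 gives
$$P\le n^2\lambda\le\tfrac14\min\{r,\epsilon r^\theta\}.$$
Set $m:=\min\{1,M+P\}$.

On $\mathcal E$, every persuasive scheme is feasible for the linear program, so $\mathrm{OPT}\le\overline F(\psi)$. A redirection lowers $\overline F$ by at most $\overline Q(\phi^\sigma)$, so $\overline F(\psi)\le\overline F(\phi)+M+P$. Using (2) and the fact that the loss is at most $1$, we obtain
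$$\mathrm{OPT}-F(\phi)\le m+2\sqrt w+w.$$
This proves the lemma if $m\le\max\{r,w\}$. Assume from now on that $m>\max\{r,w\}$.

Then $P\le m/4$, so $M\ge3m/4$. Also $P\le\epsilon m^\theta/4$. Adding the changes of $\overline U$ over all steps, and using the subadditivity of $x\mapsto x^\theta$, gives
$$\overline U(\phi)-\overline U(\psi)\ge\epsilon M^\theta-P\ge\tfrac12\epsilon m^\theta.$$

Now take $D$ and $x$ from Lemma 2, so that $x\le\phi$ and $Q(x)\le m$. The constraints of the linear program give $\sum_{\tau\in D}\overline U(\psi^\tau)\ge\underline U(x)$. By (2),
$$\overline U(\phi)-\overline U(\psi)\le\overline U(x)-\underline U(x)\le2\sqrt{mw}+w\le3\sqrt{mw}.$$

Combining the last two displays yields $\epsilon m^{\theta-1/2}\le6\sqrt w$. Since $m\ge\lambda$, this implies $\epsilon\le6v$. Since $m\le1$, it also implies $m\le36w/\epsilon^2$. ∎

**Proof of Theorem 2.** We work on $\mathcal E$. Lemma 4 gives $\sum_t\sqrt{w_t}\le\sqrt{KT}$. Likewise, $\sum_t\sqrt{64n\ell/t}\le\sqrt{KT}$.

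*Sender's regret.* With full feedback, $w_t\le64n\ell/t$, so $\epsilon_t>6v_t$. Lemma 6 gives $R_T\le rT+2\sqrt{KT}+2K$. With bandit feedback there is an additional term $36K/\epsilon^2$, which is at most $36KT^\alpha$ because $\beta\ge1-\alpha/2$.

*Receiver's regret.* In both cases, Lemma 5 gives
$$W_T^\theta\le8\epsilon T+54\lambda^{1/2-\theta}\sqrt{KT}.$$
Put $\xi:=\epsilon r^{\theta-1}$. The inequality $\beta\ge\theta-\kappa_\theta\alpha$ is equivalent to $Tr\xi^{2\theta+1}\ge1$. Together with $Tr\ge1$, it yields
$$T\epsilon^2\min\{r,\epsilon r^\theta\}^{2\theta-1}=Tr\,\xi^2\min\{1,\xi\}^{2\theta-1}\ge1.$$
Hence $\lambda^{1/2-\theta}\sqrt T\le2n\epsilon T$, and $W_T^\theta\le(8+108n\sqrt K)T^\beta$.

*Complexity.* Maximizing a linear function over plans is a linear program over a sequence-form polytope. Dualizing it for each $\sigma$, as in Bernasconi et al. (2022, Section 4.2), gives Step 1 polynomial size. Backward induction finds an improvement whenever one exists, and Lemma 3 bounds the number of steps. ∎

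## D Proofs omitted from Section 7

**Proof of Proposition 1.** The root is a decision with two actions. The first gives $u=1/2$ and $f=1$. The second gives $f=0$ and a Bernoulli utility $u$ of mean $1/2\pm\Delta$. Let $N$ be the sum over rounds of the probability of recommending the second action. Under the minus sign, $R_T=N$ and $W_T^0=\Delta N$. Under the plus sign, $W_T^0=\Delta(T-N)$.

For part 1, take $\Delta=1/(10\sqrt T)$. Inequality (3) and Pinsker's inequality give $\mathbb P_-(N\ge T/2)+\mathbb P_+(N<T/2)\ge2/3$.

For part 2, take $\Delta=1/(10\sqrt R)$. Stop the algorithm just before it would play a scheme taking the running sum above $R$. The stopped run determines whether $N>R$, and it observes the chance node at most $R$ times in expectation. By the chain rule, its divergence is at most $22R\Delta^2<2/9$. Hence $\mathbb P_-(N>R)+\mathbb P_+(N\le R)\ge2/3$.

In each part, one of the two terms is at least $1/3$, which gives the claim. ∎

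**Proof of Theorem 3.**

*Lower bound, with full feedback.* Let $1\le R\le T/16$, $r:=R/T$, $\epsilon:=10^{-3}/\sqrt R$, and $\Delta:=13\epsilon$. The hidden state is $C$ with probability $8r$, and $A$ otherwise. The actions *safe*, *left*, and *right* give the receiver $(1,0,0)$ at $A$ and $(0,3/4,3/4\pm\Delta)$ at $C$. The sender gets $1$ if an arm is played at $C$, and $0$ otherwise. Recommending the receiver's best action is persuasive and maximizes $F$, so losses are nonnegative.

Suppose that a scheme has loss at most $4r$ and violation at most $4\epsilon$ under both priors. Some arm is recommended together with $C$ with probability $c>0$. Let $a$ be the probability that it is recommended together with $A$. The deviation to *safe* gives $a-c\le4\epsilon(a+c)$, so $a\le2c$. Under one prior, switching arms then has conditional gain at least $\Delta/3>4\epsilon$, a contradiction.

The divergence is at most $22\cdot8R\Delta^2<2/9$. Lemma 1 gives $R_T>R$ or $W_T^1>10^{-3}T/\sqrt R$, with probability at least $1/3$.

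*Upper bound, with bandit feedback.* Set $r:=T^{\alpha-1}/2$ and $\epsilon:=T^{-\alpha/2}$. Compute $\psi$ as in Algorithm 2, and replace the repair by the following rule.

Call $\sigma=(I,a)$ *heavy* if $\overline Q(\psi^\sigma)\ge r$. Split the plays reaching $I$ into groups. Each heavy $\sigma$ has a group containing a random $1-r$ share of the plays on which $\psi$ draws it. All remaining plays form the *pool*.

For a group, let $x^b$ be the leaf vector that results from recommending $b$ to it. The pool receives a maximizer of $\overline U(x^b)$. The group of a heavy $(I,a)$ *switches* to such a maximizer if
$$\max_b\overline U(x^b)>\overline U(x^a)+\epsilon\overline Q(x^a),$$
and *keeps* $a$ otherwise. Let $\phi$ be the resulting scheme. Lemma 4 holds for any rule selecting the schemes, and we work on $\mathcal E$.

For the sender, pooling lowers $\overline F$ by at most $2nr$. Let $M$ be the sum of $\overline Q(x^a)$ over the groups that switch, and let $x\le\phi$ be the sum of their new vectors. Then $Q(x)\le M$. The constraints of the linear program and (2) give
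$$\epsilon M\le\overline U(x)-\underline U(x)\le2\sqrt{wQ(x)}+w.\tag{7}$$
Thus $M\le9w/\epsilon^2$, and the loss is at most $2nr+9w/\epsilon^2+2\sqrt w+w$.

For the receiver, we claim that $g_1(\phi)=O(\epsilon+w/(\epsilon r))$. Since $g_1\le1$, we may assume $w\le\epsilon r/8$. Consider a group of probability $q$ at an infoset with $q_\phi(I)>0$.

- If it is the pool, then $q\ge r\,q_\phi(I)$.
- If it keeps $a$, then $\overline Q(x^a)\ge r/2$ and (5) give $q\ge r/8\ge w$ and $\overline Q(x^a)\le4q$.
- If it switches, then (7) for this group alone gives $\epsilon r/2\le2\sqrt{wq}+w$. Hence $\sqrt{w/q}\le6w/(\epsilon r)$.

In every case, the group gains at most $4\epsilon q+3\sqrt{qw}$ from any deviation. This follows from (2) and the choice of action when $q\ge w$, and from the trivial bound $q$ otherwise. Dividing by $q/q_\phi(I)$ gives
$$O\big(\epsilon+\sqrt{w/r}+w/(\epsilon r)\big)=O\big(\epsilon+w/(\epsilon r)\big).$$
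Over the groups that receive the same recommendation, gains are subadditive and the quantities $q/q_\phi(I)$ sum to $\pi_\phi$. This proves the claim.

Summing over rounds gives $R_T=\tilde O(nT^\alpha)$ and $W_T^1=O(\epsilon T+K/(\epsilon r))=\tilde O(nT^{1-\alpha/2})$. ∎

**Proof of Theorem 4.** Set
$$r:=R/T,\quad\epsilon:=c_HR^{-1/(H+1)},\quad\eta:=4\epsilon,\quad\gamma:=8\cdot4^H\eta,\quad\Delta:=11H4^H\eta.$$
Take $c_H$ small enough that $\gamma\le4^{-H-1}$, $\eta\le1/(8H)$, and $\Delta\le1/4$.

The hidden state is $i\in\{1,\dots,H+1\}$. Each state $i\ge2$ has probability $p_i:=8r\gamma^{i-2}$, and state $1$ has the rest. At stage $j<H$, the mover chooses *out* or *in*. At stage $H$, the mover chooses *out*, *left*, or *right*. The play ends at the stage $k$ where *out* is chosen, or at $k=H+1$ if an arm is chosen. The sender gets $1$ if $i=k=2$, and $0$ otherwise. The receivers' expected utilities are:

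| Outcome | Utilities |
|---|---|
| $k<i$ | both get $1/2$ |
| $k>i$ | both get $(H+1-k)/(4H)$ |
| $k=i\le H$ | the mover at stage $i$ gets $1$, and the other gets $1/2-\gamma/4$ |
| $k=i=H+1$ | the mover at stage $H$ gets $3/4$ (left) or $3/4\pm\Delta$ (right), and the other gets $1$ |

As before, chance nodes implement the variable entries. The proof of Lemma 1 applies unchanged, and we check its conditions.

*Condition 1.* Consider the scheme that ends the play at $k=i$, using the better arm when $i=H+1$. A receiver told *out* gets the maximum utility, and a receiver told an arm has no better action.

Now consider a receiver told *in*, and compare obedience with leaving. Each state $i$ in which obedience is worse costs $\gamma p_i/4$. It is compensated by state $i+1$, which contributes $\gamma p_i/2$. So the scheme is persuasive, and it gives the sender the maximum value $p_2$.

*Condition 2.* Suppose that a scheme has loss at most $4r$ and violation at most $\eta$ under both priors. Let $a_i$ be the probability that $k=i$, given state $i$. The loss bound gives $a_2\ge1/2$.

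For $1\le j<H$, let $d_j$ be the probability that $k>j$ and $k>i$. The recommendation *in* at stage $j$ has probability at most $2p_{j+1}+d_j$. Leaving instead gains at least $1/(4H)$ on each play counted by $d_j$, and the states $i\ge j+3$ have total probability at most $2\gamma p_{j+2}$. Therefore
$$\frac{d_j}{4H}+\frac\gamma4p_{j+1}a_{j+1}-\frac12p_{j+2}a_{j+2}-\gamma p_{j+2}\le\eta(2p_{j+1}+d_j).$$
Divide by $p_{j+2}/2$, and use $2\gamma+4\eta/\gamma\le4^{-H}$ and $\eta\le1/(8H)$. This gives
$$a_{j+2}\ge\frac{a_{j+1}}2-4^{-H}+\frac{d_j}{4Hp_{j+2}}.$$
By induction, $a_i\ge4^{1-i}$ for $2\le i\le H+1$. The case $j=H-1$ then gives $d_{H-1}\le4Hp_{H+1}$.

Thus some arm is recommended together with state $H+1$ with probability at least $4^{-H}p_{H+1}/2$. Its total probability is at most $p_{H+1}+d_{H-1}\le5Hp_{H+1}$. Under one of the priors, switching arms has conditional gain at least $\Delta4^{-H}/(10H)>\eta$, a contradiction.

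*Condition 3.* The divergence is at most $22Tp_{H+1}\Delta^2=C_HR\epsilon^{H+1}=C_Hc_H^{H+1}$, where $C_H$ depends only on $H$. This is at most $2/9$ for small enough $c_H$. ∎
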